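# CHARACTERISING THE STATIONARY, MARKOV AND MARTINGALE RANDOM FUNCTIONS THAT HAVE INDEPENDENT PRINCIPAL COMPONENT SCORES

Claude

*Autonomous unpublished manuscript*

Densities, modes and Bayes classifiers for functional data are often built on the assumption that the principal component scores are independent, though not necessarily normal. We determine when this is possible for a real, mean-square continuous process on a compact interval that is strictly stationary, Markov or a martingale. In each class the process must be Gaussian, apart from explicit degenerate cases. No densities, higher moments or conditions on the eigenvalues $\theta_j$ are needed.

For stationary processes whose scores have bounded fourth moments the conclusion is stable: the distance of the scores from normality is at most a constant times the fourth root of their dependence, and the exponent is sharp. This holds for all scores but at most one if the eigenvalues decay at least exponentially, and asymptotically on weighted average if $\log\theta_j=o(j\log j)$. For such processes, with polynomial or exponential eigenvalues and regular score densities, the log-density of Delaigle and Hall matches the joint log-density of the scores to first order only if it reduces to a Mahalanobis distance.

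**1. Introduction.** Delaigle and Hall (2010) proposed the product of the densities of the leading principal component scores as a surrogate for the density of a random function, and derived from it a modal curve. Their justification, through small-ball probabilities, assumes that the scores are independent. The same assumption underlies the nonparametric Bayes classifiers of Dai, Müller and Yao (2017). It is attractive because it replaces an infinite-dimensional estimation problem by a sequence of univariate ones, while appearing to leave ample room for non-Gaussian behaviour.

A series with independent non-normal coefficients is easy to write down. However, models for random curves are usually specified by their behaviour in time, and it is much less clear whether any such model produces a series of this kind. We settle the question for the three classical families of stochastic processes. For stationary processes, Markov processes and martingales, independence of the scores is equivalent to Gaussianity, except in degenerate cases that we list. Within these families, therefore, the independent-score model adds essentially nothing to the Gaussian one.

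Independence can also be defended as an approximation. For stationary processes we show that this does not avoid the difficulty. Under a fourth moment condition, non-normal score densities are themselves evidence of dependence, in an amount that we bound from below.

The closest earlier results known to us concern special structures. Pierre (1969) studied independence of linear functionals of linear, shot-noise type processes. Baldi and Marinucci (2007) and Baldi, Marinucci and Varadarajan (2007) characterised Gaussian invariant fields on spheres, and on other compact homogeneous spaces, by independence of their Fourier coefficients. There the symmetry group rotates finite-dimensional eigenspaces, so that the Darmois–Skitovich theorem applies directly. Our periodic case is of that type. On an interval, a shift carries part of the curve out of the observation window and mixes infinitely many eigenfunctions, which are not explicitly known. We have not found the general statements, or their stable versions, in the literature.

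Section 2 gives the characterisation and its consequence for the log-density. Section 3 extends two of the three cases to other bases, and Section 4 treats approximate independence. Examples in Section 5 show the role of the assumptions. Proofs are in Section 6 and the Appendix.

## 2. Main results and their implications.

2.1. *Scores and loadings.* Throughout, $X$ is a real, mean-square continuous process on $\mathcal I=[0,1]$, from which the mean has been subtracted. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of its covariance operator. For the positive ones choose continuous orthonormal eigenfunctions $\psi_j$, in any manner if there are ties. The *scores* are $\xi_j=\theta_j^{-1/2}\int_{\mathcal I}X\psi_j$, and for each $t$,

$$(2.1)\qquad X(t)=\sum_j\theta_j^{1/2}\xi_j\psi_j(t)$$

in mean square. An orthonormal basis of $L_2(\mathcal I)$ in which $X$ has independent coefficients is necessarily an eigenbasis, so our results cover all such bases.

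For centred random variables write $\langle u,v\rangle=E(uv)$ and $\|v\|^2=E(v^2)$. Let $H[s,t]$ be the closed linear span of the values of $X$ on $[s,t]$, and put $H=H[0,1]$. The scores form an orthonormal basis of $H$. The *loading* of a unit vector $\xi\in H$ is the continuous function $a(t)=\langle\xi,X(t)\rangle$. The loading of $\xi_j$ is $\theta_j^{1/2}\psi_j$.

We call $X$ *stationary* if it is the restriction of a strictly stationary process on $\mathbb R$. We call it *Markov* if, for each $t$, its past and future are conditionally independent given $X(t)$. Neither time homogeneity nor continuity of paths is required.

2.2. *The characterisation.*

THEOREM 2.1. *Suppose that the scores of $X$ are independent.*

(i) *If $X$ is stationary, then it is Gaussian on $\mathcal I$ unless $X(1)=X(0)$ almost surely. In that periodic case, $X-\int_{\mathcal I}X$ is Gaussian and independent of $\int_{\mathcal I}X$.*

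(ii) *If $X$ is Markov and $\xi_j$ is not normal, then $\{t:\psi_j(t)\ne0\}$ is an interval on which $X(t)=\theta_j^{1/2}\xi_j\psi_j(t)$. In particular, $X$ is Gaussian if its covariance operator is injective.*

(iii) *If $X$ is a martingale, then it is Gaussian unless $X(t)=X(0)$ almost surely for every $t$.*

Gaussian processes have independent scores, and each of the exceptions occurs. In (i), any independent random level may be added to a stationary Gaussian process of period 1. In (ii) we may take $X=\xi\psi$ with $\psi>0$, and in (iii) $X\equiv\xi$. Outside these cases, the modal function of Delaigle and Hall (2010) is simply the mean whenever their independence assumption holds in one of the three classes.

2.3. *The log-density.* Let $f_j$ be the density of $\xi_j$, and let $x_j$ be the scores of a fixed curve $x$. The log-density of Delaigle and Hall is

$$\ell(x\mid r)=r^{-1}\sum_{j\le r}\log f_j(x_j).$$

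Their small-ball approximation is accurate to within a factor $e^{o(r)}$. For dependent scores, the joint density $f_{1,\dots,r}$ takes the place of the product; see Bongiorno and Goia (2017). It is therefore natural to replace independence by the much weaker requirement

$$(2.2)\qquad T_r\equiv E\log\frac{f_{1,\dots,r}(\xi_1,\dots,\xi_r)}{f_1(\xi_1)\cdots f_r(\xi_r)}=o(r).$$

We shall assume that, as $j\to\infty$,

$$(2.3)\qquad \theta_j\asymp j^{-\alpha}\ \text{ for some }\alpha>1,\qquad\text{or}\qquad-\log\theta_j\asymp j^{\alpha}\ \text{ for some }0<\alpha\le1.$$

THEOREM 2.2. *Let $X$ be stationary, with $\sup_jE\xi_j^4<\infty$, and assume (2.2) and (2.3). Suppose that on each bounded interval the $f_j$ are Lipschitz and bounded away from zero, uniformly in $j$. Then, for each $B>0$,*

$$(2.4)\qquad \ell(x\mid r)=-\frac12\log(2\pi)-\frac1{2r}\sum_{j\le r}x_j^2+o(1)$$

*as $r\to\infty$, uniformly over curves with $\sup_j|x_j|\le B$.*

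Under these regularity conditions there are thus only two possibilities. Either the product of the score densities is wrong at first order, in the sense that (2.2) fails, or it agrees at first order with the Gaussian formula. This does not contradict the theorems of Delaigle and Hall, but it restricts the populations for which they give a non-Gaussian answer.

## 3. Exact independence in other bases.

3.1. *Stationary processes.* Here a single independent component is enough, and it need not be a principal component.

THEOREM 3.1. *Let $X$ be stationary. Let $\xi=\int_{\mathcal I}X\phi$, where $\phi\in L_2(\mathcal I)$, have unit variance and loading $a$. If $\xi$ is independent of the residual process $\{X(t)-a(t)\xi:t\in\mathcal I\}$, then either $\xi$ is normal or $a$ is constant on $\mathcal I$.*

Suppose that independent variables $\int X\phi_j$, with $\phi_j\in L_2(\mathcal I)$, form an orthonormal basis of $H$. Their loadings are linearly independent, so at most one is constant. Hence $X$ is a Gaussian process plus an independent random level. Replacing principal components by biorthogonal wavelets, or by independent component analysis with square-integrable filters, does not help. The same conclusion follows if the principal component scores of $b(t)X\{w(t)\}$ are independent, where $b$ is continuous and positive and $w$ is a $C^1$ diffeomorphism of $\mathcal I$.

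To deduce Theorem 2.1(i), let $\gamma$ be the autocovariance. A non-normal score must have a constant eigenfunction. Then $\int_0^1\gamma(t-s)\,ds$ is constant on $\mathcal I$, so its derivative $\gamma(t)-\gamma(t-1)$ vanishes there. Thus $\gamma(1)=\gamma(0)$, that is, $X(1)=X(0)$. That score is a multiple of $\int X$, and all the others are normal. If instead $X$ is periodic and Gaussian, then $\int X$ and $X-\int X$ are uncorrelated and so independent.

The proof of Theorem 3.1 also applies, one direction at a time, to stationary fields on a bounded connected open set $D\subset\mathbb R^d$ for which $D\setminus(D+h)$ has volume $O(|h|)$.

3.2. *Martingales.* In this case no restriction on the basis is needed.

THEOREM 3.2. *Let $X$ be a martingale, and suppose that $H$ has an orthonormal basis of independent variables. Then any non-normal member of the basis is a multiple of $X(0)$.*

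The loading of such a member is constant. If it is a principal component, then $\int_0^1\operatorname{var}X(s\wedge t)\,ds$ has the same value at $t=0$ and $t=1$. The variance of $X(t)$ is therefore constant, which proves Theorem 2.1(iii).

## 4. Approximate independence, leading to result (2.4).

4.1. *Assumptions.* In this section $X$ is stationary and

$$(4.1)\qquad E\xi_j^4\le M\quad\text{for all }j.$$

We measure non-normality by the metric of Zolotarev (1976). For a centred variable $V$ and a standard normal $N$, put

$$d(V)=\sup\bigl\{|Eg(V)-Eg(\|V\|N)|:\ g''\text{ is Lipschitz with constant }1\bigr\},$$

and let $d_j=d(\xi_j)$. Convergence of $d_j$ to zero implies asymptotic normality.

We measure dependence in total variation. Let $\beta_j$ be the distance between the joint law of $\xi_j$ and $(\xi_k)_{k<j}$, and the product of their two laws. Define $\beta_j^+$ in the same way, using $(\xi_k)_{k\ne j}$. Thus $\beta_j\le\beta_j^+$.

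4.2. *Dependence bounds non-normality.* The first result covers the exponential and superexponential sequences of Delaigle and Hall (2010), since their condition $\sum_{j>k}\theta_j=O(\theta_k)$ forces geometric decay.

THEOREM 4.1. *Assume (4.1) and $\liminf\theta_j^{1/j}<1$. There is a constant $C$, depending only on $M$, such that*

$$(4.2)\qquad d_j\le C(\beta_j^+)^{1/4}$$

*for all $j$ with at most one exception. There is no exception if the spectral measure has no atom at zero.*

For slower decay we average over the scores that are visible at scale $\varepsilon$, using the weights

$$\rho_j=\rho_j(\varepsilon)=\frac{\log(1+\theta_j/\varepsilon^2)}{\sum_k\log(1+\theta_k/\varepsilon^2)}.$$

THEOREM 4.2. *Assume (4.1), that every $\theta_j$ is positive, and that $\log\theta_j=o(j\log j)$. There is a constant $C$, depending only on $M$, such that*

$$(4.3)\qquad \limsup_{\varepsilon\to0}\sum_j\rho_jd_j\le C\limsup_{\varepsilon\to0}\Bigl(\sum_j\rho_j\beta_j\Bigr)^{1/4}.$$

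Every eigenvalue sequence satisfies the hypothesis of at least one of these theorems. Neither requires mixing, ergodicity, eigenvalue gaps or information about the eigenfunctions. We do not prove corresponding inequalities for Markov processes or martingales.

4.3. *Other implications of the theorems.* Assume the conditions of Theorem 4.2, and write $\bar d_r$ and $\bar\beta_r$ for averages over $j\le r$. The weights decrease in $j$, and $\rho_1\to0$ as $\varepsilon\to0$, because $\rho_j/\rho_1\to1$ for each $j$. Summation by parts gives

$$\sum_j\rho_jd_j=\sum_rr(\rho_r-\rho_{r+1})\bar d_r,$$

a convex combination in which the weight of each fixed $r$ tends to zero. The same holds for $\beta_j$. Hence

$$(4.4)\qquad \liminf_{r\to\infty}\bar d_r\le\limsup_{\varepsilon\to0}\sum_j\rho_jd_j\le C\limsup_{r\to\infty}\bar\beta_r^{1/4}.$$

Under (2.3) there are scales $\varepsilon_r\to0$ with $r\rho_r(\varepsilon_r)\ge c>0$. In the polynomial case take $\varepsilon_r^2=\theta_r$; the numerator of $\rho_r$ is then $\log2$ and the denominator is $O(r)$. In the other case take $\varepsilon_r=\theta_r$; the numerator is of order $r^\alpha$ and the denominator is $O(r^{1+\alpha})$. Since $\bar d_r\le c^{-1}\sum_j\rho_j(\varepsilon_r)d_j$, we obtain

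$$(4.5)\qquad \limsup\bar d_r\le Cc^{-1}\limsup\bar\beta_r^{1/4}\le Cc^{-1}\limsup\,(T_r/r)^{1/8}.$$

The last step uses $2\sum_{j\le r}\beta_j^2\le T_r$, which follows from the chain rule for relative entropy and Pinsker's inequality.

Theorem 2.2 now follows. By (2.2) and (4.5), $\bar d_r\to0$. Let $\varphi$ be the standard normal density and put $q_j=\sup_{|u|\le B}|\log\{f_j(u)/\varphi(u)\}|$. The $q_j$ are bounded. By the Arzelà–Ascoli theorem they tend to zero along any subsequence on which $d_j\to0$. Therefore $r^{-1}\sum_{j\le r}q_j\to0$, which gives (2.4).

## 5. Examples.

5.1. *The exponent $1/4$ is sharp.* Let $X=SG$, where $G$ is any centred, mean-square continuous, stationary Gaussian process. Let $S$ be independent of $G$, equal to $p^{-1/4}$ with probability $p$ and to $(1+p^{1/2})^{-1/2}$ otherwise. Then $ES^2=1$, so $X$ has the eigenvalues of $G$, and (4.1) holds with $M=6$.

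Replacing $S$ by an independent copy in the $j$th score shows that $\beta_j^+\le2p$. On the other hand, the test function $|x|^3/6$ gives

$$d_j\ge\tfrac16E|N|^3\,(ES^3-1)\sim\tfrac16E|N|^3\,p^{1/4}\qquad\text{as }p\to0.$$

So neither (4.2) nor (4.3) holds with a larger exponent.

5.2. *The role of the assumptions.* Second-order stationarity is insufficient, since any independent standardised scores in (2.1) give the same covariance. Continuous time is essential too, since a finite sequence of independent and identically distributed variables is both stationary and Markov.

Theorem 3.1 does not extend to every $\xi\in H$. If $X(t)=\int_{-\infty}^te^{s-t}\,dL(s)$, with $L$ a compensated Poisson process, then $X(0)$ is non-normal and independent of $\{X(t)-e^{-t}X(0):t\ge0\}$.

Theorem 2.1(ii) does not extend to every basis of $H$. If $B$ is a Brownian bridge and $\zeta$ is an independent standardised variable, then $B(t)+t\zeta$ is Markov. The variable $\zeta$ and the scores of $B$ form an independent basis.

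## 6. Technical arguments.

6.1. *Preliminaries.* We use the Darmois–Skitovich theorem [Kagan, Linnik and Rao (1973), Chapter 3]: if $V_1,\dots,V_n$ are independent, and $\sum a_iV_i$ is independent of $\sum b_iV_i$, then $V_i$ is normal or constant whenever $a_ib_i\ne0$.

For centred $v$ with $\|v\|<1$ we have $|Ee^{iv}-1|<\frac12$, so $\kappa(v)=\log Ee^{iv}$ is well defined. Its second directional derivative is

$$(6.1)\qquad D^2\kappa(v)(u,w)=-\frac{E(uwe^{iv})}{Ee^{iv}}+\frac{E(ue^{iv})\,E(we^{iv})}{(Ee^{iv})^2}.$$

Since $D\kappa(0)=0$, it follows that

$$(6.2)\qquad |D^2\kappa(v)(u,w)|\le6\|u\|\|w\|,\qquad|D\kappa(v)w|\le6\|v\|\|w\|.$$

For a unit vector $\xi$, the function $k(s)=\kappa(s\xi)$ is $C^2$ on $(-1,1)$, with $k''(0)=-1$. If $k''$ is constant near zero then $\xi$ is normal, because the normal law is determined by its characteristic function near the origin.

For stationary $X$, let $\mathcal H$ be the closed span of all $X(t)$, $t\in\mathbb R$, and put $\sigma=\|X(0)\|$. The shifts $U_hX(t)=X(t+h)$ extend to a strongly continuous orthogonal group on $\mathcal H$, which preserves joint distributions.

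6.2. *Proof of Theorem 3.1.* Suppose that $\xi$ is not normal. For small $h>0$ put $\xi'=U_h\xi$. The distances of $\xi$ and $\xi'$ from $H[h,1]$ are at most $\sigma\int_0^h|\phi|$ and $\sigma\int_{1-h}^1|\phi|$, respectively. By the Cauchy–Schwarz inequality there are therefore unit vectors $q,p\in H[h,1]$ with

$$(6.3)\qquad \|q-\xi\|\le\delta,\qquad\|p-\xi'\|\le\delta,\qquad\delta=o(h^{1/2}).$$

Write $Rv=v-\langle v,\xi\rangle\xi$ and $R'v=v-\langle v,\xi'\rangle\xi'$. By hypothesis $Rv$ is independent of $\xi$ for $v\in H$. By stationarity $R'v$ is independent of $\xi'$ for $v\in U_hH$. Computing $\kappa(v)$ in both ways gives

$$(6.4)\qquad k(\langle v,\xi\rangle)+\kappa(Rv)=k(\langle v,\xi'\rangle)+\kappa(R'v),\qquad v\in H[h,1],\ \|v\|<1.$$

*Step 1: $\Delta\equiv\|\xi'-\xi\|=o(h^{1/2})$.* We compare forward and backward regressions, in the spirit of Weiss (1975). Note that $\Delta\to0$. If the claim fails, then $\delta=o(\Delta)$ along a sequence of values of $h$. Differentiate (6.4) at $v=sp$, where $|s|<1$, in the direction $q$:

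$$(6.5)\qquad \langle q,\xi\rangle k'(s\langle p,\xi\rangle)+D\kappa(sRp)Rq=\langle q,\xi'\rangle k'(s\langle p,\xi'\rangle)+D\kappa(sR'p)R'q.$$

The norms of $Rq$ and $R'p$ are at most $\delta$, and those of $Rp$ and $R'q$ are at most $\Delta+\delta$. By (6.2), both $D\kappa$ terms are $o(\Delta^2)$.

As all four vectors $p,q,\xi,\xi'$ have unit length, $\langle q,\xi\rangle$ and $\langle p,\xi'\rangle$ equal $1+o(\Delta^2)$, while $\langle p,\xi\rangle$ and $\langle q,\xi'\rangle$ equal $1-\frac12\Delta^2+o(\Delta^2)$. Comparing terms of order $\Delta^2$ in (6.5) gives $sk''(s)=k'(s)$. Hence $k'(s)=-s$ and $\xi$ is normal, a contradiction.

*Step 2: the loading is constant.* By Step 1, $\langle p,\xi\rangle$ and $\langle p,\xi'\rangle$ are $1+o(h)$, and $\|Rp\|^2+\|R'p\|^2=o(h)$.

Since $k'$ is continuous and not affine near zero, there are $x_0,b\in(-\frac14,\frac14)$ for which

$$g(x)=k(x+b)-2k(x)+k(x-b)$$

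satisfies $g'(x_0)\ne0$. Fix $t\in(0,1)$, and put $w=X(t)/(8\sigma)$ and $s_0=x_0-\langle w,\xi\rangle$.

For $h<t$, apply (6.4) to $v=sp+w$ with $s=s_0-b,\ s_0,\ s_0+b$, and take the second difference. All three vectors have norm below $\frac34$. By (6.2), the two $\kappa$ terms contribute $o(h)$. As $\langle X(t),\xi'\rangle=a(t-h)$, we obtain

$$g(x_0)=g\Bigl(x_0+\frac{a(t-h)-a(t)}{8\sigma}\Bigr)+o(h).$$

Because $a$ is continuous and $g'(x_0)\ne0$, this implies $a(t-h)-a(t)=o(h)$. A continuous function whose left derivative vanishes throughout $(0,1)$ is constant. ∎

6.3. *Proof of Theorem 2.1(ii).* Let $\xi$ be a non-normal score, with eigenvalue $\theta$ and eigenfunction $\psi$.

*Step 1: $\psi$ has no separating zero.* Suppose that $\psi(t)=0$ and $b=\int_0^t\psi^2\in(0,1)$. Then

$$\theta^{-1/2}\int_0^tX\psi=b\xi+\eta,\qquad\theta^{-1/2}\int_t^1X\psi=(1-b)\xi-\eta,$$

where both $\eta$ and $X(t)$ lie in the closed span of the other scores. Given $X(t)$, the variable $\xi$ keeps its law and is independent of $\eta$. The two displayed variables are conditionally independent by the Markov property. The Darmois–Skitovich theorem then makes $\xi$ normal, a contradiction.

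Thus $\{\psi\ne0\}$ is an interval, on which $\psi$ has one sign. Let $J$ be its interior. The eigenfunction of any other non-normal score also has one sign, and so vanishes on $J$ by orthogonality. Hence, on $J$,

$$Z(t)\equiv\frac{X(t)}{\theta^{1/2}\psi(t)}=\xi+\Gamma(t),$$

where $\Gamma$ is centred, Gaussian and independent of $\xi$. Its covariance $c$ is continuous on $J^2$, and

$$(6.6)\qquad \int_Jc(s,t)\psi(s)^2\,ds=\langle\xi,\Gamma(t)\rangle=0.$$

It remains to prove that $\Gamma=0$.

*Step 2: a one-sided identity.* Suppose that $v=c(t,t)>0$. For $s\in J$ put $b_s=c(s,t)/v$ and $\eta_s=\Gamma(s)-b_s\Gamma(t)$, so that

$$Z(s)=(1-b_s)\xi+\eta_s+b_sZ(t).$$

The Gaussian process $\eta$ is independent of $(\xi,Z(t))$.

If $F$ is the law of $\xi$, its conditional law given $Z(t)=z$ is proportional to $e^{-(z-x)^2/(2v)}F(dx)$. This is nondegenerate. It is not normal, for otherwise $F$ would have a density with quadratic logarithm.

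For $s<t<u$, write $(\eta_s,\eta_u)$ in terms of independent normal variables. Applying the Darmois–Skitovich theorem to $Z(s)$ and $Z(u)$, conditionally on $Z(t)$, gives $(1-b_s)(1-b_u)=0$. Consequently,

$$(6.7)\qquad c(s,t)=c(t,t)\quad\text{either for all }s<t\text{ in }J,\text{ or for all }s>t\text{ in }J.$$

By (6.6), the two alternatives cannot both hold.

*Step 3: conclusion.* Let $A$ be a connected component of $\{t\in J:c(t,t)>0\}$. The alternatives in (6.7) divide $A$ into two disjoint, relatively closed sets, so the same one holds throughout $A$. For $s,t\in A$, the value $c(s,t)$ therefore equals $c(s,s)$ or $c(t,t)$, and is positive.

If $t\in A$ and $s\in J\setminus A$, there is an endpoint $t_1\in J$ of $A$ between them, possibly equal to $s$. There $Z(t_1)=\xi$. The Markov property at $t_1$, together with independence of $\Gamma$ and $\xi$, gives $c(s,t)=0$. The integral in (6.6) is then positive, a contradiction. So no component exists, and $\Gamma=0$.

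Finally, every function supported in $J$ and orthogonal to $\psi$ now belongs to the kernel of the covariance operator. That operator is therefore not injective. ∎

6.4. *Proof of Theorem 3.2.* Denote the basis by $\xi_j$, and put $k_j(s)=\kappa(s\xi_j)$. Let $P_t$ be the orthogonal projection of $H$ onto $H[0,t]$. It agrees with conditional expectation given the past at time $t$. It is strongly continuous in $t$, because $P_tX(s)=X(s\wedge t)$. Put $p_{jl}(t)=\langle P_t\xi_j,\xi_l\rangle$.

Take $v\in H[0,t]$ with $\|v\|<1$. By (6.1) and the martingale property, $D^2\kappa(v)(u,w)=0$ whenever $u\in H[0,t]$ and $P_tw=0$. Hence

$$D^2\kappa(v)(P_t\xi_j,\xi_l)=D^2\kappa(v)(\xi_j,P_t\xi_l).$$

By independence, the bounded form $D^2\kappa(v)$ is diagonal in our basis, with entries $k_j''(\langle v,\xi_j\rangle)$. Therefore

$$(6.8)\qquad p_{jl}(t)\bigl\{k_j''(\langle v,\xi_j\rangle)-k_l''(\langle v,\xi_l\rangle)\bigr\}=0.$$

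Let $\xi_j$ be non-normal, and suppose that $p_{jl}(t)\ne0$. If $P_t\xi_j$ and $P_t\xi_l$ were not parallel, we could choose $v$ orthogonal to $\xi_l$ but not to $\xi_j$. Applying (6.8) to its multiples would make $k_j''$ constant near zero. Hence $P_t\xi_l=cP_t\xi_j$, with $c=p_{jl}(t)/p_{jj}(t)$, and $k_j''(s)=k_l''(cs)$ for small $s$.

The last identity determines $|c|$. Indeed, if it also held for some $c'$ with $0<|c'|<|c|$, then $k_j''(s)=k_j''(c's/c)$ near zero. Iteration would again make $k_j''$ constant there.

The set $\{t:p_{jj}(t)>0\}$ is an interval containing 1. On it the continuous function $p_{jl}/p_{jj}$ takes at most three values, and so is constant. For $l\ne j$ it vanishes at $t=1$, and hence throughout. Thus $P_t\xi_j=p_{jj}(t)\xi_j$ for all $t$, which forces $p_{jj}(t)\in\{0,1\}$. By continuity $p_{jj}(0)=1$, so $\xi_j$ is a multiple of $X(0)$. ∎

6.5. *Proof of Theorem 4.1.* From now on, $C$ denotes a constant depending only on $M$. In the definition of $d$ we may assume that $g(0)=g'(0)=g''(0)=0$, so that $|g'(x)|\le x^2/2$. For centred variables with fourth moments at most $C$, the Cauchy–Schwarz inequality then gives

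$$(6.9)\qquad d(V)\le C,\qquad|d(V)-d(V')|\le C\|V-V'\|.$$

For independent centred $V_k$, replacing the summands one at a time by normal variables gives

$$(6.10)\qquad d\Bigl(\sum_kc_kV_k\Bigr)\le\sum_k|c_k|^3d(V_k).$$

If $EV_k^4\le C$ and $\sum c_k^2\le1$, the partial sums have bounded fourth moments. By (6.9), inequality (6.10) then extends to infinite series.

Let $E_0$ be the projection onto the shift-invariant vectors of $\mathcal H$. Its range is spanned by $E_0X(0)$, and is trivial if the spectral measure has no atom at zero. If $\langle U_h\xi_j,\xi_j\rangle>2^{-1/2}$ for all $h$, the mean ergodic theorem gives $\|E_0\xi_j\|^2\ge2^{-1/2}$. This can happen for at most one $j$.

For any other $j$, put $\xi=\xi_j$ and choose $h$ so that $\xi'=U_h\xi$ satisfies $\langle\xi,\xi'\rangle=2^{-1/2}$. Define $\eta=\sqrt2\,\xi'-\xi$ and $\eta'=\sqrt2\,\xi-\xi'$. Both $(\xi,\eta)$ and $(\xi',\eta')$ are orthonormal pairs with bounded fourth moments. Each is obtained from the other by the map

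$$(x,y)\mapsto2^{-1/2}(x+y,\ x-y).$$

By the Appendix, $\mathcal H=H$. Hence $\eta$ and $U_{-h}\eta'$, being orthogonal to $\xi_j$, are functions of the other scores. The law of each pair is therefore within $\beta_j^+$, in total variation, of the product of its marginals. A maximal coupling and the Cauchy–Schwarz inequality convert this into an $L_2$ distance of at most $C(\beta_j^+)^{1/4}$.

Put $S=d(\xi)+d(\eta)$ and $S'=d(\xi')+d(\eta')$. By (6.9) and (6.10),

$$S'\le2^{-1/2}S+C(\beta_j^+)^{1/4},\qquad S\le2^{-1/2}S'+C(\beta_j^+)^{1/4}.$$

These two inequalities imply (4.2). ∎

6.6. *Proof of Theorem 4.2.* Now a shifted score need not belong to $H$. The weights $\rho_j$ are chosen so that this loss is small on average, whatever the covariance.

*Step 1: the weights are almost shift invariant.* For an interval $A$, define positive trace-class operators on $\mathcal H$ by

$$K_A=\int_AX(t)\otimes X(t)\,dt,\qquad\Phi_A=\log(I+K_A/\varepsilon^2).$$

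Then $K_{[0,1]}=\sum_j\theta_j\,\xi_j\otimes\xi_j$ and $U_h\Phi_AU_{-h}=\Phi_{A+h}$. Put $\Lambda(T)=\operatorname{tr}\Phi_{[0,T]}$. By stationarity,

$$\Lambda(T+h)-\Lambda(T)=\int_0^1\operatorname{tr}\bigl\{K_{[0,h]}(\varepsilon^2I+K_{[-T,0]}+sK_{[0,h]})^{-1}\bigr\}\,ds,$$

which is nonnegative and nonincreasing in $T$. Summing over $T=0,h,\dots,(\lfloor1/h\rfloor-1)h$ shows that

$$\Lambda(1+h)-\Lambda(1)\le2h\Lambda(1),\qquad0<h\le1.$$

The logarithm is operator monotone, so $\Phi_{[0,1+h]}$ dominates both $\Phi_{[0,1]}$ and $\Phi_{[h,1+h]}$. These last two operators therefore differ by at most $4h\Lambda(1)$ in trace norm. It follows that, for every bounded operator $B$,

$$(6.11)\qquad \Bigl|\sum_j\rho_j\langle BU_h\xi_j,U_h\xi_j\rangle-\sum_j\rho_j\langle B\xi_j,\xi_j\rangle\Bigr|\le4h\|B\|.$$

*Step 2: comparison with independent scores.* We use the sequential coupling of Marton (1986). Construct $\xi_j^*$ from $\xi_1,\dots,\xi_j$ and a new independent uniform variable, in such a way that, given $(\xi_k)_{k<j}$, the pair $(\xi_j,\xi_j^*)$ is a maximal coupling of the conditional and unconditional laws of $\xi_j$.

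The $\xi_j^*$ are independent, $\xi_j^*$ has the law of $\xi_j$, and $P(\xi_j^*\ne\xi_j)=\beta_j$. Hence $\|\xi_j-\xi_j^*\|^2\le C\beta_j^{1/2}$.

For $v\in\mathcal H$ put $v^*=\sum_k\langle v,\xi_k\rangle\xi_k^*$. The quadratic form $\|v-v^*\|^2$ is bounded by $4\|v\|^2$. So (6.11) gives

$$(6.12)\qquad \sum_j\rho_j\|U_h\xi_j-(U_h\xi_j)^*\|^2\le C(\beta^{1/2}+h),\qquad\text{where }\beta=\sum_j\rho_j\beta_j.$$

Let $O_{jk}=\langle U_h\xi_j,\xi_k\rangle$ and $m_k(h)=\sup_j|O_{jk}|\le1$. Since $U_h\xi_j$ has the law of $\xi_j$, (6.9) and (6.10) yield

$$d_j\le\sum_kO_{jk}^2\,m_k(h)\,d_k+C\|U_h\xi_j-(U_h\xi_j)^*\|.$$

Multiply by $\rho_j$ and sum. Use (6.12) for the last term, and (6.11) with $B=\sum_km_k(h)d_k\,\xi_k\otimes\xi_k$ for the first. The result is

$$(6.13)\qquad \sum_k\rho_kd_k\{1-m_k(h)\}\le C(\beta^{1/4}+h^{1/2}).$$

*Step 3: averaging over the shift.* Fix $0<h_0\le\frac12$. Call $k$ *fast* if $\langle U_\tau\xi_k,\xi_k\rangle=2^{-1/2}$ for some $\tau\in(0,h_0]$, and *slow* otherwise.

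For fast $k$ and any $h$, the unit vectors $U_{-h}\xi_k$ and $U_{-h-\tau}\xi_k$ make an angle $\pi/4$. They cannot both lie at an angle less than $\pi/8$ from the set $\{\pm\xi_j\}$, whose distinct members are at least $\pi/2$ apart. Therefore

$$\{1-m_k(h)\}+\{1-m_k(h+\tau)\}\ge1-\cos(\pi/8).$$

Thus the average of $1-m_k$ over $[0,2h_0]$ is at least $\{1-\cos(\pi/8)\}/4$. Averaging (6.13) over that interval gives

$$(6.14)\qquad \sum_k\rho_kd_k\le C\Bigl(\beta^{1/4}+h_0^{1/2}+\sum_{k\text{ slow}}\rho_k\Bigr).$$

*Step 4: slow scores have negligible weight.* Let $Q$ be the spectral projection of the group $U_h$ onto the frequencies $|\omega|\le\Omega=2/h_0$. Outside this band, $|\sin(h_0\omega)/(h_0\omega)|\le\frac12$. So for slow $k$,

$$2^{-1/2}\le h_0^{-1}\int_0^{h_0}\langle U_h\xi_k,\xi_k\rangle\,dh\le\|Q\xi_k\|^2+\tfrac12,$$

and $\|Q\xi_k\|^2>\frac15$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $QK_{[0,1]}Q$. Apply Jensen's inequality to each vector of an eigenbasis of this operator in the range of $Q$. This gives

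$$(6.15)\qquad \sum_{k\text{ slow}}\rho_k\le\frac{5\operatorname{tr}(Q\Phi_{[0,1]})}{\Lambda(1)}\le\frac5{\Lambda(1)}\sum_n\log(1+\lambda_n/\varepsilon^2).$$

The $n$th derivative of $QX(t)$ has norm at most $\sigma\Omega^n$. If a unit vector $v$ is orthogonal to the derivatives of orders $0,\dots,n-1$ at zero, Taylor's formula gives $|\langle v,QX(t)\rangle|\le\sigma\Omega^n/n!$ on $\mathcal I$. Hence $\lambda_{n+1}\le(\sigma\Omega^n/n!)^2$.

Fix an integer $L\ge1$. Since $\log\theta_j=o(j\log j)$, we have $\lambda_n\le\theta_{Ln}$ for all $n$ beyond some $n_0$. Also $\lambda_n\le\theta_1$ for every $n$. The right-hand side of (6.15) is therefore at most

$$5\Bigl(n_0\rho_1+\sum_n\rho_{Ln}\Bigr)\le5(n_0\rho_1+L^{-1}).$$

In (6.14), let $\varepsilon\to0$, then $L\to\infty$, and finally $h_0\to0$. This proves (4.3). ∎

## APPENDIX: EXPONENTIAL EIGENVALUES MAKE THE WINDOW DETERMINE THE PROCESS

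We show that, for stationary $X$, $H\ne\mathcal H$ implies $\theta_n^{1/n}\to1$. The question belongs to classical prediction theory [see Levinson and McKean (1964)], but we need a form involving only the eigenvalues.

Scale so that $\sigma=1$. Take a unit vector $v\in\mathcal H$ orthogonal to $H$, and put $u(t)=\langle v,X(t)\rangle$. This function is continuous, satisfies $|u|\le1$, and vanishes on $[0,1]$ but not identically. After shifting $v$, and reversing time if necessary, we may suppose that $u=0$ on $[-1,0]$ and that $u$ does not vanish identically on any interval $[0,\delta]$.

For $g\in L_2[0,1]$, the vector $w=\int_0^1g(s)U_sv\,ds$ has norm at most $\|g\|_2$, and

$$\langle w,X(t)\rangle=\int_0^tu(t-s)g(s)\,ds\equiv(Vg)(t),\qquad0\le t\le1.$$

Hence $\theta_n$ is at least the square of the $n$th singular value of $V$. In estimating that value we may use complex $g$.

The function $\hat u(z)=\int_0^1e^{-zt}u(t)\,dt$ is entire, of exponential type, and bounded by 1 for $\operatorname{Re}z\ge0$. For such a function the Ahlfors–Heins theorem [Boas (1954), Chapter 7] states that $x^{-1}\log|\hat u(x)|$ converges to its upper limit as $x\to\infty$ outside a set of finite logarithmic length. By the Paley–Wiener theorem this limit is minus the left endpoint of the support of $u$ in $[0,1]$, which is zero.

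Fix $L\ge1$. For all large $n$ we can therefore choose $\lambda\in[n/L,2n/L]$ with $\log|\hat u(2\lambda)|=o(n)$. In Poisson's inequality,

$$\log|\hat u(2\lambda)|\le\frac1\pi\int_{-\infty}^\infty\frac{\lambda}{\lambda^2+\omega^2}\log|\hat u(\lambda+i\omega)|\,d\omega,$$

the integrand is nonpositive. So the set of $\omega\in[0,8\pi n]$ for which $|\hat u(\lambda+i\omega)|<e^{-\lambda/4}$ has measure $o(n)$. Averaging over residues modulo $4\pi$, we find distinct congruent numbers $\omega_1,\dots,\omega_n$ in $[0,8\pi n]$ outside this set.

Put $z_k=\lambda+i\omega_k$. The operator $V$ maps $e^{z_kt}$ to

$$\hat u(z_k)e^{z_kt}-\int_t^1u(s)e^{z_k(t-s)}\,ds,$$

and the last integral has modulus at most 1. The functions $e^{i\omega_kt}$ are orthogonal on both $[0,1]$ and $[\frac12,1]$. Thus, if $g=\sum_kc_ke^{z_kt}$ with $\sum|c_k|^2=1$, then for large $n$,

$$\|g\|_2\le e^\lambda,\qquad\|Vg\|_2\ge2^{-1/2}e^{\lambda/4}-n^{1/2}\ge1.$$

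It follows that $\theta_n\ge e^{-2\lambda}\ge e^{-4n/L}$ for all large $n$. Since $L$ is arbitrary, $\theta_n^{1/n}\to1$. ∎
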